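# Error Limits of Weighted and Double Nonconvex Rank Minimization in Spiked Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*— Double nonconvex nonsmooth rank (DNNR) minimization penalizes each singular value by $(\sigma^p)^p$. Its solver, the iteratively reweighted singular values function (IRSVF) algorithm, is only guaranteed to reach a critical point. We ask what global optimality or better weights could add. The setting is spiked matrix completion: a large incoherent square matrix of fixed rank $r$, with singular values on the scale of the noise spectrum, is sampled at a fixed rate in Gaussian noise. Squared errors are normalized so that no estimator can guarantee less than 2 per unit of rank. For global minimizers of weighted Schatten-$p$ least squares with arbitrary data-dependent weights, we prove that the best asymptotic guarantee is exactly $\max\{2,3-2p\}$ per unit of rank. In particular, for $p=1/2$, global DNNR minimizers have error at least $2.5r-o(1)$ on some signals, however the model is tuned. In contrast, IRSVF with a spectral start and an explicit regularization parameter ends with error at most $2.0002r$, provided that no signal singular value lies exactly at its threshold. The main step shows that, on nuclear norm balls, missing entries do not change the best fit attainable under given bounds on the singular values.**

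***Index Terms*— Global minimizer, iterative reweighting, matrix completion, minimax error, weighted Schatten-$p$ penalty.**

## I. Introduction

Nonconvex singular value penalties are widely used to reduce the bias of the nuclear norm. They can be minimized by linearizing the penalty [2] or through its proximal operator [3]. Zhang *et al.* [1] combined the two approaches. Their DNNR model uses a composition $\rho\circ\rho$, and their IRSVF algorithm linearizes only the outer function. For $\rho(z)=z^p$ with $p=1/2$ or $2/3$, each step is a weighted Schatten-$p$ thresholding [4] in closed form. They prove convergence to a critical point and report small recovery errors.

Two improvements suggest themselves: solve the model globally, or choose the weights better. Judging either one requires exact error constants.

For fully observed spiked matrices, such constants follow from the loss formula of Shabalin and Nobel [5] and Gavish and Donoho [6], [7]. The worst-case errors per unit of rank are 6 for soft thresholding, 3 for hard thresholding and 2 for the optimal shrinker. A minimax lower bound appears in [8]. With missing entries, Nadakuditi [9] analyzed shrinkage of the zero-filled matrix, and Chen *et al.* [10] obtained the constant 2 at high signal-to-noise ratio. For penalized estimators, [11] and [12] give rates up to constants, the latter under a spikiness constraint. Nonconvex spectral operators are studied in [13], and convergence and error bounds for reweighted denoising in [14].

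To our knowledge, no exact constant was known for unconstrained nonconvex global minimizers with missing entries in the spiked regime. Such a minimizer is not a shrinkage of the data. It might exploit the sampling pattern by concentrating on a few rows and columns. Our contributions, all under A1 and A2 below, are as follows.

1) We prove that this concentration gives no asymptotic advantage (Theorem 3). This is the main technical result, since with full observation the error analysis reduces to scalar calculations with the formula of [5]–[7].

2) We determine the limit of weighting: the best guarantee for weighted Schatten-$p$ minimizers is $\max\{2,3-2p\}$. The constant 3 of [6] is recovered as $p\to0$.

3) We show that a tuned, spectrally initialized IRSVF has a better error guarantee than the global minimizer of its own objective. For $p=1/2$, its guarantee is within $0.01\%$ of the best possible.

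### A. Outline

Section II states the model and results. Section III compares completion with denoising. Section IV proves the error bounds, and Section V concludes.

### B. Notations

The singular values $\sigma_\ell(X)$ are in nonincreasing order. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product of matrices is $\circ$. "Whp" means with probability tending to one as $n\to\infty$. A term $o(1)$ tends to zero in probability, uniformly over the matrices under consideration. Constants in $O(\cdot)$ do not depend on $n$ or $\varepsilon$.

## II. Problem Formulation

### A. Model and Estimators

**A1:** The signal $X^\circ=U^\circ\Theta_nV^{\circ T}\in\mathbb R^{n\times n}$ is deterministic and has fixed rank $r$. Its singular values satisfy $\Theta_n\to\Theta=\mathrm{Diag}(\theta_1,\dots,\theta_r)$, with $\theta_1\ge\dots\ge\theta_r>0$. The rows of its singular vector matrices $U^\circ,V^\circ$ have length at most $n^{-2/5}$.

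**A2:** We observe $M=X^\circ+\sqrt{\pi/n}\,G$ on $\Omega$, where $G$ has independent standard Gaussian entries. The indicators $\omega_{ij}$ of $\Omega$ are independent Bernoulli variables, independent of $G$, with fixed mean $\pi\in(0,1]$.

Put
$$\mathrm{err}(X)=\|X-X^\circ\|_F^2,\qquad Y=\pi^{-1}\mathcal P_\Omega M,\qquad g(X)=\frac1{2\pi}\|\mathcal P_\Omega(X-M)\|_F^2 .$$
For a general noise variance $\varsigma^2$, the unit of error is $n\varsigma^2/\pi$.

For $0<p<1$ and $q=p^2$, the weighted problem and the DNNR problem of [1] are
$$\min_X\ \sum_\ell w_\ell\,\sigma_\ell(X)^p+g(X),\tag{1}$$
$$\min_X\ F(X)=\lambda\sum_\ell\sigma_\ell(X)^q+g(X).\tag{2}$$
We allow $w_\ell\in[0,\infty]$, with $\infty\cdot0=0$.

IRSVF forms $Y_k=X_k-h\nabla g(X_k)$. The next iterate keeps the singular vectors of $Y_k$ and replaces its $\ell$th singular value by an element of
$$\operatorname*{argmin}_{z\ge0}\ h\lambda p\,\sigma_\ell(X_k)^{q-p}z^p+\tfrac12\big(z-\sigma_\ell(Y_k)\big)^2.\tag{3}$$
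The weight is infinite when $\sigma_\ell(X_k)=0$. The step condition of [1] is $0<h<\pi$. Under it, each step minimizes a majorant of $F$, so $F(X_k)$ is nonincreasing.

### B. Main Results

**Theorem 1:** Assume A1 and A2, and let $0<p<1$.

(a) If $\theta_1^2\le3-2p$, then for any weights, even data-dependent ones, every global minimizer $\hat X$ of (1) satisfies
$$\mathrm{err}(\hat X)\ge\|X^\circ\|_F^2-o(1).$$

(b) There are nondecreasing weights, computed from $Y$ alone, such that for every signal all global minimizers of (1) satisfy
$$\mathrm{err}(\hat X)\le r\max\{2,3-2p\}+o(1).$$

Part (a) says that the minimizer is no better than the zero matrix. Problem (2) is the case of (1) with exponent $q$ and equal weights. Hence, when every $\theta_\ell^2=3-2q$, its global minimizers have error at least $(3-2q)r-o(1)$ for any choice of $\lambda$.

To tune IRSVF, set
$$\kappa=\frac p{2-2p},\quad \kappa'=\min\Big\{\frac\kappa h,\frac1{1-q}\Big\},\quad \tau=\frac3{\sqrt2},\quad \eta_*=\frac\tau{1+\kappa'},\quad \lambda=\frac{\kappa'\eta_*^{2-q}}q.\tag{4}$$

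**Theorem 2:** Assume A1 and A2. Fix $p\in\{1/2,2/3\}$, $h\in(0,\pi)$ and $r_0\ge r$. Run IRSVF with (4) from the rank-$r_0$ truncated SVD of $Y$. If no $\theta_\ell$ equals $\sqrt2$, then whp
$$\limsup_{k\to\infty}\mathrm{err}(X_k)\le\begin{cases}2.0002\,r,&p=1/2,\\ 2.015\,r,&p=2/3.\end{cases}$$
If some $\theta_\ell=\sqrt2$, the same bound holds whp for $\mathrm{err}(X_k)$ at each sufficiently large fixed $k$.

The next statement is the familiar lower bound (cf. [8], [10]) in the form our model needs.

**Proposition 1:** Under A2, for every estimator and every $c<2$, some rank-one signal satisfying A1 has $\mathrm{err}>c$ whp.

Theorem 1 and Proposition 1 show that $\max\{2,3-2p\}$ is the optimal guarantee for (1). Table I summarizes the consequences for (2).

**TABLE I.** Worst-case error per unit of rank, under the conditions above

| $p$ | Any estimator | IRSVF | Global minimizer of (2) |
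|---|---|---|---|
| $1/2$ | $\ge2$ | $\le2.0002$ | $\ge5/2$ |
| $2/3$ | $\ge2$ | $\le2.015$ | $\ge19/9$ |

### C. Research Preliminaries

For $\theta\ge1$, let $y(\theta)=\theta+1/\theta$ and $d(\theta)=\theta-1/\theta$. For $\theta<1$, let $y=2$ and $d=0$. Then $d(\theta)=\theta y'(\theta)$. Write $y_\ell=y(\theta_\ell)$ and $d_\ell=d(\theta_\ell)$, with $\theta_\ell=0$ for $\ell>r$.

**Fact 1** ([15], [16]): Suppose the entries of $\sqrt n\,W$ are independent with a fixed centered law having variance one and all moments. Then $\sigma_\ell(X^\circ+W)\to y_\ell$ in probability for each fixed $\ell$. The empirical singular value distribution tends to the quarter-circle law on $[0,2]$.

Take $W=(\pi n)^{-1/2}\mathcal P_\Omega G$ and $\Xi=(\omega_{ij}/\pi-1)$. Whp $\|\Xi\|=O(\sqrt n)$, and always
$$\|\Xi\circ ab^T\|\le\|\Xi\|\,\|a\|_\infty\|b\|_\infty.\tag{5}$$
Since $Y=X^\circ+W+\Xi\circ X^\circ$, A1 gives $\|Y-X^\circ-W\|=o(1)$, as in [9]. Write the SVD as $Y=\sum s_\ell u_\ell v_\ell^T$. Then $s_\ell\to y_\ell$, and $s_{\lceil n/2\rceil}\ge1/2$ whp.

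**Fact 2** ([17]): Let $H_0,H_1,\dots$ be finitely many symmetric $N\times N$ matrices, and let $H=\sum_{i\ge1}g_iH_i$ with independent standard Gaussian $g_i$. Put $\bar\sigma^2=\|\mathbb EH^2\|$, and let $\bar v^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-z^2}$,
$$\lambda_{\max}(H_0+H)\le\sup\operatorname{spec}\Big(H_0\otimes1+\sum_{i\ge1} H_i\otimes\mathsf s_i\Big)+C\big(\sqrt{\bar v\bar\sigma}\,(\log N)^{3/4}+\bar vz\big).$$
Here $(\mathsf s_i)$ is a free semicircular family and $C$ is universal.

**Fact 3** (scalar thresholding): Let $\xi>0$. A number $z>0$ minimizes $\xi z^p+\frac12(z-b)^2$ on $[0,\infty)$ if and only if
$$z+p\xi z^{p-1}=b\quad\text{and}\quad p\xi z^{p-2}\le\kappa .$$
There is at most one such $z$, and zero ties with it only in the case of equality. If $b$ increases strictly and $\xi$ does not increase, every new minimizer is at least every old one.

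Indeed, the displayed inequality compares the stationary value with the value at zero, and it selects the larger stationary point. The last assertion holds because the difference of the two objectives is strictly decreasing.

## III. Relationship of Completion and Denoising

For $t>0$, define
$$a(X)=\pi^{-1}\|\mathcal P_\Omega X\|_F^2,\qquad \mathcal L_t(X)=\langle Y,X\rangle-\tfrac t2a(X),\qquad \psi_t(s,\sigma)=\max_{0\le x\le\sigma}\big(sx-\tfrac t2x^2\big).$$
Note that $g=-\mathcal L_1+\text{const}$.

**Theorem 3:** Assume A1 and A2, and fix $K,t>0$. Uniformly over $\sigma_1\ge\dots\ge\sigma_n\ge0$ with $\sum\sigma_\ell\le K$,
$$\max\{\mathcal L_t(X):\sigma_\ell(X)\le\sigma_\ell\text{ for all }\ell\}=\sum_\ell\psi_t(s_\ell,\sigma_\ell)+o(1).$$

The sum is the exact maximum when $a(X)$ is replaced by $\|X\|_F^2$. These two quantities are not uniformly close: $a(X)=0$ for a matrix supported on one missing entry. The proof uses three lemmas.

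### A. A Bound on the Noise

The first lemma has the form of Gordon's comparison [18], but allows several columns. The rows of $A,B\in\mathbb R^{n\times m}$ are written as column vectors $a_i,b_j$.

**Lemma 1:** Fix $m$. Take a family, allowed to depend on $\Omega$ but not on $G$, of $e^{o(n)}$ tuples $(Z_i,\bar a_i,\tilde Z_j,\bar b_j)_{i,j\le n}$. Suppose $Z_i,\tilde Z_j\succ0$ are $m\times m$ and $\sum|\bar a_i|^2+\sum|\bar b_j|^2$ is bounded. Uniformly over the family and over $A,B$ of bounded Frobenius norm,
$$2\langle W,AB^T\rangle\le T_A+T_B+o(1),$$
where
$$T_A=\sum_i(a_i-\bar a_i)^TZ_i^{-1}(a_i-\bar a_i)+\frac1{\pi n}\sum_{i,j}\omega_{ij}\,b_j^TZ_ib_j$$
and $T_B$ is defined symmetrically.

*Proof:* Condition on $\Omega$ and let $H=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}\otimes I_m=\sum g_iH_i$. Then $\bar\sigma=O(1)$ and $\bar v=O(n^{-1/2})$.

We use the easy half of Lehner's formula [19]. Realize $\mathsf s_i=l_i+l_i^*$ with $l_i^*l_j=\delta_{ij}$, and put $L=\sum H_i\otimes l_i$. For any $Z\succ0$,
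$$L+L^*\preceq Z^{-1}\otimes1+L^*(Z\otimes1)L=(Z^{-1}+\mathbb E[HZH])\otimes1.$$
Apply Fact 2 with $H_0=-Z^{-1}-\mathbb E[HZH]$. For fixed $\varepsilon>0$ and large $n$, with probability at least $1-e^{-c\varepsilon^2n}$,
$$H\preceq Z^{-1}+\mathbb E[HZH]+\varepsilon I.\tag{6}$$

Stack the $a_i,b_j$ into $x$, and the $\bar a_i,\bar b_j$ into $\bar x$. Let $Z_0$ be block diagonal with blocks $Z_i,\tilde Z_j$, and take $Z=Z_0+\sqrt n\,\bar x\bar x^T$. By a union bound, (6) holds whp for the whole family. Now $x^THx=2\langle W,AB^T\rangle$ and
$$x^TZ^{-1}x\le(x-\bar x)^TZ_0^{-1}(x-\bar x)+n^{-1/2}.$$
The form $x^T\mathbb E[HZ_0H]x$ gives the double sums in $T_A+T_B$. The rank-one part of $Z$ adds $O(n^{-1/2})$, since $\bar x^THx$ has variance $O(1/n)$ for each fixed bounded $x$. ∎

### B. A Finite-Dimensional Inequality

For $m\times m$ matrices $P,Q\succeq0$, put $\sigma_\ell(P,Q)=\sigma_\ell(P^{1/2}Q^{1/2})$ and $f(P,Q)=\sum_\ell\sigma_\ell(P,Q)$. Both are symmetric in $P,Q$ and nondecreasing in each argument.

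**Lemma 2:** If $C_A,C_B\in\mathbb R^{r\times m}$ satisfy $C_A^TC_A\preceq P\preceq\hat P$ and $C_B^TC_B\preceq Q\preceq\hat Q$, then
$$\operatorname{tr}(C_A^T\Theta C_B)+f(P-C_A^TC_A,\hat Q)+f(Q-C_B^TC_B,\hat P)\le\frac12\sum_\ell y_\ell\big[\sigma_\ell(P,\hat Q)+\sigma_\ell(\hat P,Q)\big].$$

*Proof:* By continuity, assume $P,Q\succ0$. Let $R\succ0$ solve $RPR=Q$. Then
$$2\operatorname{tr}(C_A^T\Theta C_B)\le\operatorname{tr}(\Theta C_ARC_A^T)+\operatorname{tr}(\Theta C_BR^{-1}C_B^T).$$
Put $C=C_AP^{-1/2}$, which is a contraction, and $T=(P^{1/2}\hat QP^{1/2})^{1/2}$. Operator monotonicity of the square root gives $T\succeq P^{1/2}RP^{1/2}$. Also $\sigma_\ell(T)=\sigma_\ell(P,\hat Q)$ and $f(P-C_A^TC_A,\hat Q)=\|(I-C^TC)^{1/2}T\|_*$. By symmetry between the two sides, it suffices to prove
$$\operatorname{tr}(\Theta CTC^T)+2\|(I-C^TC)^{1/2}T\|_*\le\sum_\ell y_\ell\sigma_\ell(T).$$
The left side is sublinear in $T$. Writing $T$ as a nonnegative combination of nested spectral projections reduces the claim to a projection $T$ of some rank $j$. With $c_\ell=\sigma_\ell(CT)$, the left side is then at most $\sum_{\ell\le j}(\theta_\ell c_\ell^2+2\sqrt{1-c_\ell^2})$. Each term is at most $y_\ell$. ∎

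### C. Matrices of Bounded Rank

**Lemma 3:** Fix $m$ and $t>0$. For $A,B\in\mathbb R^{n\times m}$ of bounded Frobenius norm, obtain $A',B'$ by zeroing all rows longer than $n^{-1/3}$. Then
$$\mathcal L_t(AB^T)\le\frac12\sum_{\ell\le m}\Big[\psi_t\big(y_\ell,\sigma_\ell(A'B^T)\big)+\psi_t\big(y_\ell,\sigma_\ell(AB'^T)\big)\Big]+o(1).$$

*Proof:* *1) Separating the long rows.* Let $\mathcal I,\mathcal J$ index the zeroed rows of $A,B$. Both sets have size $O(n^{2/3})$. Put
$$P=A'^TA',\quad Q=B'^TB',\quad C_A=U^{\circ T}A',\quad C_B=V^{\circ T}B',$$
$$\beta_i=\pi^{-1}\sum_{j\in\mathcal J}\omega_{ij}b_jb_j^T,\qquad\alpha_j=\pi^{-1}\sum_{i\in\mathcal I}\omega_{ij}a_ia_i^T.$$
By A1, $\langle X^\circ,AB^T\rangle=\operatorname{tr}(C_A^T\Theta C_B)+o(1)$.

The sums $\sum_{i\notin\mathcal I}|a_i|^4$ and $\sum_{j\notin\mathcal J}|b_j|^4$ are $O(n^{-2/3})$. The bound on $\|\Xi\|$ therefore gives $\sum_{i\notin\mathcal I,j\notin\mathcal J}\Xi_{ij}\langle a_i,b_j\rangle^2=O(n^{-1/6})$. Discarding the block $\mathcal I\times\mathcal J$, we obtain
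$$a(AB^T)\ge\operatorname{tr}PQ+\sum_{i\notin\mathcal I}a_i^T\beta_ia_i+\sum_{j\notin\mathcal J}b_j^T\alpha_jb_j-o(1).\tag{7}$$

*2) Applying Lemma 1.* Fix $\varepsilon\in(0,1)$. Let $\Gamma\succeq\varepsilon I$ and $\Lambda\in\mathbb R^{r\times m}$ range over bounded sets, whose bounds may depend on $\varepsilon$. Let $\chi_i$ be row $i$ of $U^\circ$. Take
$$Z_i=(\Gamma+t\beta_i)^{-1},\quad\bar a_i=Z_i\Lambda^T\chi_i\quad(i\notin\mathcal I),\qquad Z_i=n^{1/6}I,\quad\bar a_i=0\quad(i\in\mathcal I).$$
Treat the columns symmetrically, with their own multipliers.

Given $\Omega$, a tuple is determined by $\mathcal I,\mathcal J$ and $O(n^{2/3})$ bounded real parameters, namely the long rows and the multipliers. Rounding these parameters to mesh $n^{-3}$ changes $T_A,T_B$ by $o(1)$ and leaves $\exp(O(n^{2/3}\log n))$ tuples. So Lemma 1 applies to all of these choices at once.

The rows in $\mathcal I$ contribute $O(n^{-1/6})$ to $T_A$. For the other rows, replacing $\pi^{-1}\sum_{j\notin\mathcal J}\omega_{ij}b_jb_j^T$ by $Q$ costs at most
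$$n^{-1}\|\Xi\|\Big(\sum_{i\notin\mathcal I}\|Z_i\|_F^2\Big)^{1/2}\Big(\sum_{j\notin\mathcal J}|b_j|^4\Big)^{1/2}=o(1).$$
Thus $T_A':=T_A-t\sum_{i\notin\mathcal I}a_i^T\beta_ia_i$ equals
$$\operatorname{tr}\Gamma P-2\langle\Lambda,C_A\rangle+\sum_{i\notin\mathcal I}\Big[\chi_i^T\Lambda Z_i\Lambda^T\chi_i+\tfrac1n\operatorname{tr}Z_i(Q+\beta_i)\Big]+o(1).$$

For fixed parameters, the $\beta_i$ are independent copies of a bounded matrix $\beta\succeq0$ with mean $E_B=B^TB-Q$. Since $\sum|\chi_i|^4\le rn^{-4/5}$, Hoeffding's inequality bounds the probability of any fixed deviation of the last sum by $e^{-cn^{4/5}}$. This survives the union bound. We may therefore replace the sum by its expectation, and restoring the terms in $\mathcal I$ costs $o(1)$.

Define $S$ and $E$ by
$$S=\mathbb E(\Gamma+t\beta)^{-1}=(\Gamma+tE)^{-1}.\tag{8}$$
Operator convexity and monotonicity of the inverse give $0\preceq E\preceq E_B$. Moreover,
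$$t\,\mathbb E\operatorname{tr}[(\Gamma+t\beta)^{-1}\beta]=m-\operatorname{tr}S\Gamma=t\operatorname{tr}SE.$$
Choose $\Lambda=C_AS^{-1}$ and put $N=P-C_A^TC_A\succeq0$. Then
$$T_A'=\operatorname{tr}\Gamma N+\operatorname{tr}S(Q+E)-t\operatorname{tr}(EC_A^TC_A)+o(1).\tag{9}$$
In effect, the partly observed heavy columns act as fully observed columns with the smaller Gram matrix $E$.

*3) Choosing $\Gamma$.* For any $0\preceq E\preceq E_B$, put $\hat Q=Q+E+\varepsilon I$. Let $\Gamma(E)$ minimize
$$\operatorname{tr}\Gamma(N+\varepsilon I)+\operatorname{tr}[(\Gamma+tE)^{-1}\hat Q]\quad\text{over }\Gamma\succeq\varepsilon I.$$
The objective is strictly convex and coercive. So $\Gamma(E)$ is unique and continuous in $E$, and comparison with $\Gamma=I$ gives $\|\Gamma(E)\|=O(1/\varepsilon)$. Composing $E\mapsto\Gamma(E)$ with (8) gives a continuous self-map of the compact convex set $\{0\preceq E\preceq E_B\}$. Take a fixed point, by Brouwer's theorem.

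With $N'=S\hat QS$, the optimality conditions read
$$N'\preceq N+\varepsilon I,\qquad\operatorname{tr}[(\Gamma-\varepsilon I)(N+\varepsilon I-N')]=0.$$
Hence
$$\operatorname{tr}\Gamma N\le\operatorname{tr}\Gamma N'+O(\varepsilon)=\operatorname{tr}S\hat Q-t\operatorname{tr}EN'+O(\varepsilon).$$
Also $\operatorname{tr}S\hat Q=f(N',\hat Q)$. Setting $P'=C_A^TC_A+N'\preceq P+\varepsilon I$, we obtain from (9)
$$T_A'\le2f(P'-C_A^TC_A,\hat Q)-t\operatorname{tr}EP'+O(\varepsilon)+o(1).$$
The columns satisfy the symmetric bound, with matrices $0\preceq E'\preceq A^TA-P$, $\hat P=P+E'+\varepsilon I$ and $C_B^TC_B\preceq Q'\preceq Q+\varepsilon I$.

*4) Combining the bounds.* Put $x_\ell=\sigma_\ell(P',\hat Q)$ and $x'_\ell=\sigma_\ell(\hat P,Q')$. By (7) and Lemmas 1 and 2,
$$2\mathcal L_t(AB^T)\le\sum_\ell y_\ell(x_\ell+x'_\ell)-t\operatorname{tr}(PQ+EP'+E'Q')+O(\varepsilon)+o(1).$$
Up to $O(\varepsilon)$, the trace is at least each of $\operatorname{tr}P'\hat Q=\sum x_\ell^2$ and $\operatorname{tr}\hat PQ'=\sum x_\ell'^2$, and hence at least their average. Monotonicity gives $x_\ell\le\sigma_\ell(A'B^T)+O(\sqrt\varepsilon)$ and $x'_\ell\le\sigma_\ell(AB'^T)+O(\sqrt\varepsilon)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

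Apply Lemma 3 to $A=(u_1,\dots,u_m)$ and $B=(v_1,\dots,v_m)$. It gives
$$\sum_{\ell\le m}y_\ell-\frac{tm}{2\pi}\le\frac12\sum_{\ell\le m}y_\ell\big[\sigma_\ell(A')+\sigma_\ell(B')\big]+o(1).$$
These singular values are at most one and $t$ is arbitrary, so $\|A-A'\|_F+\|B-B'\|_F=o(1)$. By (5),
$$\|\Xi\circ u_\ell v_{\ell'}^T\|=o(1)\quad\text{for all fixed }\ell,\ell'.\tag{10}$$

### D. Proof of Theorem 3 and Stability

*Proof of Theorem 3:* Fix $m$. The constants below do not depend on it. Since $\sigma_\ell\le K/\ell$, discarding the singular values after the $m$th changes a feasible $X$ by $O(m^{-1/2})$ in Frobenius norm. It changes $a(X)$ by the same order.

For the lower bound, take $X=\sum x_\ell u_\ell v_\ell^T$ with $x_\ell=\min\{\sigma_\ell,s_\ell/t\}$. By (10), $a(X)=\sum x_\ell^2+O(m^{-1/2})+o(1)$.

For the upper bound, we may assume $\sigma_\ell(X)=\sigma_\ell$, because $\psi_t$ is nondecreasing in $\sigma$. Apply Lemma 3 to a balanced factorization of the leading $m$ components. Zeroing rows or columns cannot increase singular values, so these components contribute at most $\sum_{\ell\le m}\psi_t(s_\ell,\sigma_\ell)+o(1)$.

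By von Neumann's trace inequality, the remainder has inner product at most $\sum_\ell s_\ell\sigma_{m+\ell}$ with $Y$. Furthermore,
$$\sum_\ell(s_\ell-s_{m+\ell})\sigma_{m+\ell}=O(1/m)+o(1).$$
Indeed, the terms with $\ell\le r$ are $O(1/m)$, and those with $r<\ell\le m^2$ are $o(1)$. The others total at most $ms_1K/m^2$, by telescoping. Finally, $\sum_{\ell>m}s_\ell\sigma_\ell\le\sum_{\ell>m}\psi_t(s_\ell,\sigma_\ell)+O(1/m)$. Let $m\to\infty$. ∎

Define the deficit
$$e(X)=\sum_\ell\psi_1(s_\ell,\sigma_\ell(X))-\mathcal L_1(X).$$
Theorem 3 gives $e\ge-o(1)$ on each nuclear norm ball.

**Corollary 1:** Fix $K$ and $\varepsilon\in(0,1/4)$. Suppose $\|X\|_*\le K$ and $e(X)\le\varepsilon$, and put $x_\ell=\min\{\sigma_\ell(X),s_\ell\}$. Then, up to errors $O(\sqrt\varepsilon)+o(1)$,
$$a(X)=\sum x_\ell^2,\qquad\langle Y,X\rangle=\sum s_\ell x_\ell,\qquad\langle X^\circ,X\rangle=\sum d_\ell x_\ell .$$

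*Proof:* Let $\zeta=\pm\sqrt\varepsilon$ and $\Psi=\sum\psi_1(s_\ell,\sigma_\ell(X))$. Theorem 3 with $t=1+\zeta$ gives
$$\mathcal L_1(X)-\tfrac\zeta2a(X)\le\Psi-\tfrac\zeta2\sum x_\ell^2+O(\zeta^2)+o(1).$$
The two signs prove the first identity. The second follows from $\langle Y,X\rangle=\Psi-e(X)+a(X)/2$.

For the third, apply Theorem 3 to the signal $(1+\zeta)X^\circ$ with the same $G$ and $\Omega$. Its data matrix is $Y+\zeta X^\circ$ up to $o(1)$ in operator norm. The first $r$ singular values move by $\zeta d_\ell+O(\zeta^2)+o(1)$.

The other singular values change $\Psi$ by $o(1)$. To see this, note that $\psi_1(\cdot,\sigma)$ is $\sigma$-Lipschitz. For fixed $m$, the values with $r<\ell\le m$ tend to 2 in both models. Those with $\ell>m$ contribute at most $(K/m)\|\zeta X^\circ\|_*+o(1)$, by Mirsky's inequality.

Since $\partial_s\psi_1=\min\{\sigma,s\}$, we get
$$\mathcal L_1(X)+\zeta\langle X^\circ,X\rangle\le\Psi+\zeta\sum d_\ell x_\ell+O(\zeta^2)+o(1).$$
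Use both signs again. ∎

## IV. Error Analysis

As in [5]–[7], the error of one component is $\mathcal E(\theta,z)=\theta^2-2d(\theta)z+z^2$. For $\theta\ge1$, direct expansion gives
$$\mathcal E\big(\theta,y(\theta)-b\big)=2+(b-1/\theta)(b-3/\theta).\tag{11}$$

### A. Lower Bound for Global Minimizers

*Proof of Theorem 1(a):* We may assume $\mathrm{err}(\hat X)\le\|X^\circ\|_F^2$, so $\|\hat X\|_F$ is bounded. Let $\Phi$ be the penalty at $\hat X$. The function
$$z\mapsto z^p\Phi+\tfrac12z^2a(\hat X)-z\langle Y,\hat X\rangle$$
is minimized over $z\ge0$ at $z=1$. Its derivative there is zero and its value is nonpositive. Eliminating $\Phi$ gives
$$a(\hat X)\ge\gamma\langle Y,\hat X\rangle,\qquad\gamma=\frac{2-2p}{2-p}.\tag{12}$$
In particular, $\langle Y,\hat X\rangle$ is bounded above.

The matrix $\sum\sigma_\ell(\hat X)u_\ell v_\ell^T$ has the same penalty as $\hat X$. Comparing the two shows that $\sum s_\ell\sigma_\ell(\hat X)=O(1)$. Since $s_{\lceil n/2\rceil}\ge1/2$, it follows that $\|\hat X\|_*=O(1)$.

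The penalty is nondecreasing in each singular value. So $\hat X$ attains the maximum in Theorem 3 for its own singular values, and $e(\hat X)=o(1)$. Corollary 1 and (12) now yield
$$\mathrm{err}(\hat X)-\|X^\circ\|_F^2\ge\sum_\ell x_\ell^2-2\sum_{\ell\le r}d_\ell x_\ell-o(1)\ge\sum_{\ell\le r}(\gamma y_\ell-2d_\ell)x_\ell-o(1).$$
Finally, $\gamma y(\theta)\ge2d(\theta)$ holds exactly when $\theta^2\le3-2p$. ∎

### B. Weights That Attain the Bound

*Proof of Theorem 1(b):* Let $\nu=\min\{2p,1\}$, so that $3-\nu=\max\{2,3-2p\}$. If $s_\ell>y(\sqrt{3-\nu})$, define $\hat\theta_\ell>1$ by $y(\hat\theta_\ell)=s_\ell$ and set
$$z_\ell=s_\ell-\nu/\hat\theta_\ell,\qquad w_\ell=\frac{\nu z_\ell^{1-p}}{p\,\hat\theta_\ell}.$$
Otherwise set $z_\ell=0$ and $w_\ell=\infty$.

A finite weight equals $(\nu/p)\hat\theta_\ell^{-p}(1+(1-\nu)\hat\theta_\ell^{-2})^{1-p}$, so the weights are nondecreasing in $\ell$. Whp at most $r$ of them are finite, and they are bounded away from zero. Thus minimizers exist and have rank at most $r$.

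We first bound their norm. For $R\ge2$, the matrices of rank at most $r$ and Frobenius norm at most $R$ contain a 1-net of size $R^{O(n)}$ [20]. Given $\Omega$, the variable $\langle W,X\rangle$ is Gaussian with variance $a(X)/n$. Hence it exceeds $a(X)/8+z$ with probability at most $e^{-nz/4}$. A union bound over the nets and over dyadic $R$ shows that whp, for all $X$ of rank at most $r$,
$$\langle W,X\rangle\le a(X)/4+O(\log(2+\|X\|_F)).$$
Also $\pi^{-1}\langle\mathcal P_\Omega X^\circ,X\rangle\le a(X)/4+O(1)$. Therefore $w_1\|\hat X\|^p\le\mathcal L_1(\hat X)\le O(\log(2+\|\hat X\|_F))$, and $\hat X$ is bounded.

For a finite weight, $z_\ell+pw_\ell z_\ell^{p-1}=s_\ell$ and
$$pw_\ell z_\ell^{p-2}=\frac\nu{\hat\theta_\ell^2+1-\nu}\le\frac\nu{4-2\nu}\le\kappa .$$
By Fact 3, $z_\ell$ minimizes $w_\ell z^p-\psi_1(s_\ell,z)$. Up to a constant, the objective (1) is the sum of these scalar functions plus $e(X)$. Theorem 3 therefore shows that $e(\hat X)=o(1)$ and that each $\sigma_\ell(\hat X)$ minimizes its scalar function up to $o(1)$.

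By Corollary 1, $\mathrm{err}(\hat X)=\sum_{\ell\le r}\mathcal E(\theta_\ell,\sigma_\ell(\hat X))+o(1)$. A subsequential limit of $\sigma_\ell(\hat X)$ can be zero only if $\theta_\ell^2\le3-\nu$, and it then contributes $\theta_\ell^2$. Any other limit is $y_\ell-\nu/\theta_\ell$, with $\theta_\ell^2\ge3-\nu$. By (11), it contributes
$$2+(1-\nu)(3-\nu)/\theta_\ell^2\le3-\nu.\qquad∎$$

### C. Error of the IRSVF Algorithm

*Proof of Theorem 2:* Put $c=\lambda q$ and $\varphi(x)=x+cx^{q-1}$. By (4), $\varphi(\eta_*)=\tau$ and $\varphi'>0$ on $(\eta_*,\infty)$. For $y\ge\tau$, let $\eta(y)\ge\eta_*$ solve $\varphi(\eta)=y$. For $y<\tau$, put $\eta(y)=0$. Write
$$\eta_\ell=\eta(y_\ell),\qquad\bar X=\sum_{\ell\le r}\eta_\ell u_\ell v_\ell^T,\qquad m=\operatorname{rank}\bar X.$$

*1) Scalar runs.* A scalar run with input $y$ starts at $x_0=y$. It applies (3) with $x_k$ in place of $\sigma_\ell(X_k)$ and $(1-h)x_k+hy$ in place of $\sigma_\ell(Y_k)$. By Fact 3, the run is nonincreasing and its positive terms are bounded away from zero.

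A positive limit $x$ must satisfy $\varphi(x)=y$ and $hcx^{q-2}\le\kappa$. This forces $y\ge\tau$: if $\kappa'=\kappa/h$, then $x\ge\eta_*$, and otherwise $\tau=\min\varphi$. So for $y<\tau$ the run reaches zero. Positive updates are unique, so the time needed is bounded regardless of how ties are broken.

For $y\ge\tau$, the value $\eta(y)$ is a fixed point. Fact 3 shows that $x_k>\eta(y)$ has a unique update, which again exceeds $\eta(y)$. Hence $x_k\downarrow\eta(y)$.

*2) Finitely many iterations.* We argue along subsequences on which Fact 1 and (10) hold almost surely, extracting further subsequences as needed. Let $U,V$ hold the first $r_0$ singular vectors of $Y$, and let $D=\mathrm{Diag}(y_1,\dots,y_{r_0})$. We claim that for each fixed $k$,
$$\|X_k-US_kV^T\|_F\to0,$$
where $S_k\succeq0$ commutes with $D$ and has the rank of $X_k$. Moreover, the joint eigenvalues $(x,y)$ of $(S_k,D)$ are similarly ordered, and each $x$ is the $k$th term of a scalar run with input $y$.

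This holds for $S_0=D$. If it holds for $k$, then (10) gives, in operator norm,
$$Y_k=U[(1-h)S_k+hD]V^T+h\sum_{\ell>r_0}s_\ell u_\ell v_\ell^T+o(1).$$
Distinct pairs $(x,y)$ give distinct values $(1-h)x+hy$. The pairs with $x>0$ give values separated from all the remaining singular values, since $s_{r_0+1}\to2$. By the Davis–Kahan theorem for the symmetric dilation, their singular vector pairs are $(Uo,Vo)+o(1)$ for joint eigenvectors $o$.

The ordering assigns each pair its own weight. Limits of minimizers in (3) are minimizers, and positive outputs stay away from zero. Fact 3 preserves the ordering. This proves the claim for $k+1$.

By step 1, for each large fixed $k$ we have whp
$$\operatorname{rank}X_k=m,\qquad\|X_k-\bar X\|_F\le\varepsilon_k+o(1),\tag{13}$$
where $\varepsilon_k\to0$.

*3) All later iterations.* Suppose no $\theta_\ell$ equals $\sqrt2$, so that no $y_\ell$ equals $\tau$. If $m=0$, the iterates stay at zero. Otherwise $\varphi'(\eta_\ell)>0$ for $\ell\le m$, and $e(\bar X)=o(1)$ by (10). Hence there are $\delta_0,c_0>0$ such that every $X$ of rank $m$ with $|\sigma(X)-\eta|\le\delta_0$ has $\sigma_\ell(X)<s_\ell$ for $\ell\le m$ and
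$$F(X)-F(\bar X)\ge c_0|\sigma(X)-\eta|^2+e(X)-o(1).$$

Suppose also that $F(X)\le F(\bar X)+\varepsilon$. Then $|\sigma(X)-\eta|=O(\sqrt\varepsilon)+o(1)$, and Corollary 1 gives
$$\langle Y,X\rangle\ge\sum y_\ell\eta_\ell-O(\sqrt\varepsilon)-o(1).$$
Fix $\zeta>0$ so small that $y_\ell-\zeta\eta_\ell$ is nonincreasing in $\ell$. Von Neumann's inequality for $Y-\zeta\bar X$ then gives $\langle\bar X,X\rangle\ge\sum\eta_\ell^2-O(\sqrt\varepsilon)-o(1)$. Consequently,
$$\|X-\bar X\|_F^2=O(\sqrt\varepsilon)+o(1).\tag{14}$$

Next, each $\eta_\ell$ with $\ell\le m$ is the unique minimizer in its own scalar update. By (10),
$$\|Y_k-(1-h)\bar X-hY\|\le\|X_k-\bar X\|_F+o(1),$$
uniformly in $k$. So there is $\delta_1>0$ with the following property. If $X_k$ has rank $m$ and $\|X_k-\bar X\|_F\le\delta_1$, then $X_{k+1}$ has rank $m$ and $|\sigma(X_{k+1})-\eta|\le\delta_0$.

Choose $\varepsilon$ so that the bound (14) is below $\delta_1^2$. By (13), some fixed iterate lies whp in the $\delta_1$-ball and has objective at most $F(\bar X)+\varepsilon$. Descent and (14) keep every later iterate in that ball, with (14) valid for each. Since $\varepsilon$ is arbitrary,
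$$\limsup_k\|X_k-\bar X\|_F=o(1).$$

*4) The error of $\bar X$.* For every signal, (10) and Corollary 1 give $\mathrm{err}(\bar X)=\sum_{\ell\le r}\mathcal E(\theta_\ell,\eta_\ell)+o(1)$. A component with $\theta<\sqrt2$ contributes $\theta^2<2$.

Now let $\theta\ge\sqrt2$, $y=y(\theta)$, $\eta=\eta(y)$ and $b=y-\eta=c\eta^{q-1}$. Since $\kappa'>1/2$, we have $\eta_*<\sqrt2$. Thus $\varphi(\sqrt2)\ge\tau$, which says $c\,2^{q/2}\ge1$. It follows that $\varphi(\theta)\ge y$, so $\eta\le\theta$ and $b\ge1/\theta$.

By (11), the contribution exceeds 2 only when $b>3/\theta$. In that case $z=yb>3$, and the excess is at most
$$\frac{(z-1)(z-3)}{y^2}=c^{2/q}\,(y/\eta)^{2(1-q)/q}\,\frac{(z-1)(z-3)}{z^{2/q}}.\tag{15}$$

The constant $c=\tau^{2-q}\kappa'(1+\kappa')^{q-2}$ is largest at $\kappa'=1/(1-q)$. This gives the bounds on $c$ in Table II. The quantity $z=c\eta^q+c^2\eta^{2q-2}$ is convex in $\log\eta$. It is at most $\tau^2/(2-q)<3$ at $\eta_*$, and below $2.94$ at $\eta=7$. So $z>3$ forces $\eta>7$ and $y/\eta\le1+c\,7^{q-2}$.

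On $z>3$, the last factor of (15) is maximized at $(7+\sqrt{13})/3$ for $q=1/4$, and at $(14+\sqrt{61})/5$ for $q=4/9$.

**TABLE II.** Upper bounds for the terms of (15)

| $q$ | $c$ | $y/\eta$ | Last factor | Excess |
|---|---|---|---|---|
| $1/4$ | $1.13$ | $1.04$ | $5.6\times10^{-5}$ | $1.9\times10^{-4}$ |
| $4/9$ | $1.17$ | $1.06$ | $6.1\times10^{-3}$ | $1.44\times10^{-2}$ |

Together with step 3, these bounds prove the first assertion of the theorem. Together with (13), they prove the second. ∎

### D. Lower Bound for All Estimators

*Proof of Proposition 1:* Take $X^\circ=\theta uv^T$, with $\theta>\sqrt2$ and independent $u,v\sim N(0,I/n)$. Given $v$ and the data, the coordinates of $u$ are independent Gaussians with variances $(1+o(1))/(n(1+\theta^2))$. The posterior mean thus has squared length $\theta^2/(1+\theta^2)+o(1)$. The posterior fluctuation is asymptotically orthogonal to any direction determined by $v$ and the data.

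Hence the squared sine of the angle between $\hat Xv$ and $u$ is at least $1/(1+\theta^2)-o(1)$. If $\mathrm{err}(\hat X)\le2$, then $|\hat Xv|\ge\theta-\sqrt2-o(1)$. The same statements hold for $\hat X^Tu$ and $v$. The component of $\hat Xv$ orthogonal to $u$ and the component of $\hat X^Tu$ orthogonal to $v$ lie in orthogonal blocks of $\hat X-X^\circ$. Therefore
$$\mathrm{err}(\hat X)\ge\frac{2(\theta-\sqrt2)^2}{1+\theta^2}-o(1).$$
Choose $\theta$ so that the constant exceeds $c$. Whp the random signal meets the row bound of A1 and has singular value within $n^{-1/4}$ of $\theta$. Averaging therefore yields a deterministic sequence as required. ∎

## V. Conclusion

In spiked matrix completion, weighted Schatten-$p$ minimization can attain the optimal worst-case error exactly when $p\ge1/2$. Composing the penalty with itself lowers the exponent to $p^2$, which falls below this boundary for both choices in [1]. The global DNNR minimizer pays for this, while a suitably initialized and tuned IRSVF stays near a more accurate critical point. For $p=1/2$, global optimality would raise the worst-case error by at least $24.9\%$.

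We do not claim that IRSVF is the only local method with this property. The analysis uses a known noise level, a fixed $\lambda$ in IRSVF, square matrices, fixed rank and a fixed sampling rate. It does not cover ranks proportional to $n$, as in the synthetic experiments of [1].
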